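# Obstructions to a Hamiltonian Formalism for Optimization Problems with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine-scaling vector fields of a convex problem with linear equality constraints, taken for all cost vectors at once, form a completely integrable Hamiltonian system. We show what goes wrong when the equality constraints are nonlinear. The system preserves a symplectic form only if the constraint manifold is locally affine. For one generic equality constraint in $R^n$, a Hamiltonian system that projects onto it and retains its equilibria has dimension at least $4n-2$, and this bound is attained. For analytic data and constraint manifolds of dimension at least two, an arbitrarily small cubic perturbation of one linear equation can make it impossible to embed the system in an analytic completely integrable system of any dimension. One quadratic equation in the three-dimensional cube has the same effect.

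**Key words:** affine scaling, nonlinear equality constraints, Hamiltonian systems, nonintegrability, monodromy

## 1 Introduction

This paper is about problems of the form

$$\langle c,x\rangle\to\max, \tag{1.1}$$

$$h_i(x)=0,\quad i=1,\dots,r, \tag{1.2}$$

$$f_j(x)\ge 0,\quad j=1,\dots,m,\quad x\in R^n, \tag{1.3}$$

with smooth $h_i$ and smooth concave $f_j$. The Hessian of the logarithmic barrier defines a Riemannian metric on the strictly feasible set. The gradient $V_c$ of the cost in this metric is the affine-scaling vector field. For affine $h_i$, Faybusovich [8] proved that $\dot x=V_c(x),\ \dot c=0$ is a completely integrable Hamiltonian system. It is linearized by the Legendre transform, as in the work of Bayer and Lagarias [4] on linear programming. Alvarez, Bolte and Brahic [1] treat general Legendre barriers, again with affine equalities.

The last section of [8] asks how to deal with nonlinear $h_i$, and suggests building constrained Hamiltonian systems from the same symplectic form and the Hamiltonian $\langle c,c\rangle/2$. The field $V_c$ itself is easy to generalize, since it is a gradient projection in the sense of Tanabe [13]. There is also reason to hope for integrability. Bloch, Brockett and Ratiu [5] showed that gradient flows of certain linear functions on curved isospectral manifolds are restrictions of the Toda lattice, an integrable system of larger dimension. Damped constrained Hamiltonian systems have since been used for optimization on manifolds [9], but we know of no earlier work that decides whether the structure found in [8] persists.

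We show that in general it does not, even if new variables are allowed. In Section 2 we compute the system obtained by restricting the form and the Hamiltonian of [8]. It is a geodesic flow, and its nonconstant trajectories never converge to a strictly feasible point. In Section 3 we keep the equations $\dot x=V_c(x),\ \dot c=0$ and allow any symplectic form. Such a form can exist only for locally affine constraint manifolds. We then bound from below the dimension of a Hamiltonian system that projects onto these equations and retains an equilibrium. For one generic constraint the bound is $4n-2$, so the cotangent lift, which makes every vector field Hamiltonian, cannot be improved.

Section 4 contains the main result. For any analytic $f_j$ and any affine constraint manifold of positive codimension and dimension at least two, there are arbitrarily small cubic perturbations of one equation after which the system embeds in no analytic completely integrable system, whatever its dimension. We also give a robust example with one quadratic equation in $R^3$, and a surface for which no analytic metric restores integrability. Both analyticity and the restriction on the dimension are necessary.

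The argument of Section 3 is a relative of the period–energy relation [10]. Section 4 rests on the monodromy method of Ziglin [15] and Morales-Ruiz and Ramis [12]. The idea of comparing the monodromies at the two ends of a heteroclinic orbit is not ours; see Yagasaki and Yamanaka [14]. What makes it effective here is that $c$ is a phase variable. Since $V_c$ depends on $c$ through a positive definite metric, the splitting integrals in our examples are positive.

## 2 Dynamical Systems on the Constraint Manifold

We keep the notation of [8]. Let $Q$ be the set defined by (1.3), let $int(Q)$ be the set on which all $f_j$ are positive, and put

$$\gamma(x)=\nabla^2\sum_{j=1}^m\ln f_j(x),\qquad g(x;\xi,\eta)=-\langle\xi,\gamma(x)\eta\rangle. \tag{2.1}$$

We assume that $Q$ is compact and that $\gamma$ is negative definite on $int(Q)$. We also assume that the set $M=\{x\in int(Q):h_1(x)=\dots=h_r(x)=0\}$ is nonempty and that the gradients of the $h_i$ are independent on it. Thus $M$ is a manifold, of dimension $k=n-r\ge1$. Define $V_c(x)\in T_xM$ by

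$$g(x;V_c(x),\xi)=\langle c,\xi\rangle,\qquad \xi\in T_xM.$$

For affine $h_i$ this is the field (2.9) of [8]. Our object is the system

$$\dot x=V_c(x),\qquad \dot c=0 \tag{2.2}$$

on $N=M\times R^n$. We write $X$ for its vector field.

The zeros of $X$ form the $n$-dimensional manifold $Z=\{(x,c):c\perp T_xM\}$. For $z=(x,c)\in Z$, let $S_z$ be the derivative of $V_c$ at $x$. Then

$$DX(z)(\xi,\eta)=(S_z\xi+V_\eta(x),0),\qquad g(x;S_z\xi,\xi')=\langle c,II(\xi,\xi')\rangle, \tag{2.3}$$

where $II$ is the Euclidean second fundamental form of $M$. So $S_z$ is self-adjoint with respect to $g$, and $S_{(x,tc)}=tS_{(x,c)}$. All the $S_z$ vanish exactly when each component of $M$ is open in an affine subspace. In that case we call $M$ *locally affine*.

The symplectic form of [8] on $int(Q)\times R^n$ is

$$\Omega(x,c;(\xi_1,\eta_1),(\xi_2,\eta_2))=g(x;\xi_1,\eta_2)-g(x;\xi_2,\eta_1).$$

For affine $h_i$, the integrable system of [8] is obtained by restricting $\Omega$ and $H=\langle c,c\rangle/2$ to $TM=\{(x,c):x\in M,\ c\in T_xM\}$. This restriction makes sense for every $M$.

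**Proposition 2.1** *The restriction of $\Omega$ to $TM$ is symplectic. The Hamiltonian system of $H$ on $TM$ is the geodesic flow of a Riemannian metric on $M$, and it satisfies $\dot x=V_c(x)$. If $c(0)\ne0$, then $x(\beta)$ has no limit in $M$ as $\beta\to+\infty$. The vector $c$ is constant on all trajectories only if $M$ is locally affine.*

**Proof:** Third derivatives of the barrier are symmetric, so $\Omega=-d\theta$ with $\theta=g(x;c,dx)$. The map $(x,c)\mapsto(x,p)$, $p=g(x;c,\cdot)|_{T_xM}$, is a diffeomorphism of $TM$ onto $T^*M$ that takes $\theta$ to $p\,dx$. It turns $H$ into a positive definite quadratic form in $p$, which generates a geodesic flow. For fixed $x$ we have $\delta H=\langle c,\delta c\rangle=\delta p(V_c(x))$, so $\dot x=V_c(x)$. A geodesic of nonzero speed leaves a small normal ball in bounded time, and therefore cannot converge.

Write $V_c(x)=Lc$ for $c\in T_xM$, where $L$ is symmetric and positive definite. If $c$ stays constant and tangent, then $II(Lc,c)=0$. Suppose this holds for all $c\in T_xM$. Then the symmetric matrix $B$ of any normal component of $II$ satisfies $BL+LB=0$. Diagonalizing $L$ gives $B=0$. ∎

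With nonlinear equalities the optimum can lie in $M$, and this system cannot converge to it. We therefore return to (2.2).

## 3 Hamiltonian Extensions

Fix $z\in Z$. A *Hamiltonian extension* of (2.2) at $z$ consists of:

- a smooth symplectic manifold $(Y,\omega)$ and a vector field $\tilde X$ that preserves $\omega$;
- a submersion $\pi:Y\to N$ with $D\pi\,\tilde X=X\circ\pi$;
- a zero $y$ of $\tilde X$ with $\pi(y)=z$.

Without the last requirement there would be no local obstruction, since in even dimension every field preserves a symplectic form near a point where it does not vanish. The *cotangent lift*, with $Y=T^*N$ and Hamiltonian $\langle p,X\rangle$, is an extension at every $z$. Its dimension is $2(n+k)$.

Given an extension, let $K\subset T_yY$ consist of the values at $y$ of the Hamiltonian vector fields of the functions $\langle b,c\rangle\circ\pi$, $b\in R^n$. Since $\pi$ is a submersion, $\dim K=n$.

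**Lemma 3.1** *We have $K\subset Ker\,D\tilde X(y)$. Each $v\in K$ is the velocity at $y$ of a curve $y(t)$ such that $z(t)=\pi(y(t))$ lies in $Z$ and the eigenvalues of $S_{z(t)}$ do not depend on $t$.*

**Proof:** The function $\langle b,c\rangle\circ\pi$ is a first integral of $\tilde X$, and $\omega$ is invariant. Hence its Hamiltonian field commutes with $\tilde X$. Let $y(t)$ be the integral curve of this field through $y$. Every $y(t)$ is a zero of $\tilde X$, and the operators $D\tilde X(y(t))$ are conjugate to one another. In particular $D\tilde X(y)v=0$ and $z(t)\in Z$.

The operator $DX(z(t))$ is a quotient of $D\tilde X(y(t))$. By (2.3), the eigenvalues of $S_{z(t)}$ lie in a fixed finite set. They are continuous in $t$, so they are constant. ∎

**Theorem 3.2** *If $X$ preserves a symplectic form near $z\in Z$, then $S_z=0$. If it preserves one on a neighborhood of $M\times\{0\}$, then $M$ is locally affine.*

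**Proof:** Apply Lemma 3.1 with $\pi$ the identity. The space $K$ is tangent to $Z$ and has the same dimension, so $K=T_zZ$. Thus the function $tr\,S^2$ on $Z$ has zero differential at $z$. This function is homogeneous of degree two in $c$, so it vanishes at $z$. As $S_z$ is self-adjoint, $S_z=0$. The second assertion follows because $S_z$ is linear in $c$. ∎

Discarding the components of $c$ that do not affect the cost does not help. That amounts to replacing $R^n$ by the affine hull of $M$, where the theorem applies again.

**Remark 3.3** Suppose that $X$ is Hamiltonian for a Poisson structure of constant rank. In Darboux coordinates $DX(z)$ is block triangular, with one Hamiltonian block and one zero block. So the spectrum of every $S_z$ is symmetric about zero. This is impossible as soon as some cost function has a nondegenerate local maximum on $M$.

The same lemma counts the variables that have to be added.

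**Theorem 3.4** *Suppose that $S_z$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_k$, no two of which have sum zero. Let $\rho$ be the rank at $z$ of the map $(\lambda_1,\dots,\lambda_k):Z\to R^k$. Then every Hamiltonian extension at $z$ satisfies*

$$\dim Y\ge n+2k+\rho. \tag{3.1}$$

**Proof:** Since $S_z$ is invertible, $c$ is a system of coordinates on $Z$ near $z$. Write $\lambda_j=\Lambda_j(c)$, and let $w_j$ be the value at $y$ of the Hamiltonian field of $\Lambda_j(c)\circ\pi$. The vectors $w_j$ lie in $K$ and span a space of dimension $\rho$. For $v\in K$, Lemma 3.1 gives

$$\omega(w_j,v)=\frac{d}{dt}\lambda_j(z(t))\Big|_{t=0}=0.$$

The operator $D\tilde X(y)$ is infinitesimally symplectic, so its generalized kernel $Y_0$ is a symplectic subspace. It contains $K$. The $\omega$-complement of $K$ in $Y_0$ has dimension $\dim Y_0-n$ and contains the $w_j$. Hence $\dim Y_0\ge n+\rho$.

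The spectrum of $D\tilde X(y)$ contains the $\lambda_j$ and is symmetric about zero. So it contains the $2k$ distinct nonzero numbers $\pm\lambda_j$, and (3.1) follows. ∎

**Corollary 3.5** *Let $r=1$. Near $x_0\in M$, write $M$ in affine coordinates as a graph $w=q(u)$ over its tangent plane, and let $z\in Z$ correspond to the cost $w$ at $x_0$. For an open dense set of third-order Taylor polynomials of $q$, the least dimension of a Hamiltonian extension at $z$ is $4n-2$.*

**Proof:** Let $G(u)$ be the matrix of $g$ on $M$. Choose $u$ so that $G(0)=I$ and $\nabla^2q(0)=diag(\mu_1,\dots,\mu_k)$. The conditions of Theorem 3.4 on the eigenvalues $\mu_j$ are open and dense.

The cost $w-\langle\nabla q(u),\cdot\rangle$ is critical at $u$, with $S=G(u)^{-1}\nabla^2q(u)$. Therefore

$$\frac{\partial\lambda_j}{\partial u_i}(0)=\partial_i\partial_j^2q(0)-\mu_j\,\partial_iG_{jj}(0).$$

The last term does not involve the cubic part of $q$. So the determinant of this matrix is a polynomial in the cubic coefficients that contains the monomial $\prod_j\partial_j^3q(0)$. Off its zero set, $\rho=k=n-1$.

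Now (3.1) gives $\dim Y\ge4n-3$, and $\dim Y$ is even. The cotangent lift has dimension $4n-2$. ∎

For one linear equation, the phase space in [8] has dimension $2n-2$.

**Remark 3.6** For analytic data and any $r$, the bound (3.1), rounded up to an even number, is attained when $\rho=k$ and the $\lambda_j$ are negative and nonresonant. Indeed, Poincaré's theorem with parameters [2] puts $X$ in the form $\dot x_j=\lambda_jx_j$ near $z$, with $\lambda_1,\dots,\lambda_k$ among the $n$ constant coordinates. Take the cotangent lift in the $2k$ variables $(x,\lambda)$, and pair off the other $r$ constants, adding one more if $r$ is odd.

## 4 Nonintegrability

From now on the data are real analytic. Except in Proposition 4.7, nothing is used about $g$ beyond its being an analytic Riemannian metric on $M$.

A *completely integrable system* will mean an analytic Hamiltonian system on a real analytic symplectic manifold $Y$, of any dimension $2d$, that has $d$ first integrals in involution. The integrals may be quotients of analytic functions, and need only be independent on a dense open set. We say that $X$ is *contained* in such a system if an analytic embedding $N\to Y$ takes $X$ to the Hamiltonian field. The integrals may degenerate or have poles along the image of $N$.

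This notion covers several others. Suppose that a field on a $d$-dimensional manifold belongs to a family of $l$ commuting fields with $d-l$ common integrals, all analytic and generically independent. Then its cotangent lift is completely integrable [3] and contains the field as the zero section. So the results below also exclude embeddings into analytic integrable systems on Poisson manifolds, and into families of integrable systems that depend analytically on $c$.

We use the following theorem of Morales-Ruiz and Ramis.

**Theorem 4.1 ([12])** *Let $\Gamma$ be a connected nonconstant complex integral curve of a holomorphic Hamiltonian system with $d$ degrees of freedom. Suppose that near $\Gamma$ there are $d$ meromorphic first integrals in involution that are functionally independent, though not necessarily on $\Gamma$. Then the monodromy group of the variational equation along $\Gamma$ has an abelian subgroup of finite index.*

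In [12] the conclusion is that the identity component of the differential Galois group is abelian. That component has finite index, and the Galois group contains the monodromy group.

Let $x(\beta)$ be a nonconstant trajectory of $V_{c_0}$ with limits $p_\pm\in M$ as $\beta\to\pm\infty$. Let $S_\pm$ be the derivatives of $V_{c_0}$ at these points. We call the trajectory a *connection* if both $S_\pm$ are invertible, $S_-$ has exactly one positive eigenvalue $\mu_-$, and $S_+$ has exactly one negative eigenvalue $\mu_+$, counting multiplicities. The connection is *irrational* if, at both ends, $\lambda/\mu_\pm$ is irrational for every other eigenvalue $\lambda$ of $S_\pm$.

For $c$ near $c_0$ the zeros $p_\pm(c)$ persist. The unstable curve of $p_-(c)$ and the stable curve of $p_+(c)$, which we call the separatrices, are analytic and depend analytically on $c$ [7, 11]. Fix an analytic hypersurface in $M$ transversal to the trajectory at $x(0)$, with coordinates $w$. Let $w_\pm(c)$ be the points where the separatrices cross it, and put

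$$\Delta(c)=w_-(c)-w_+(c).$$

The connection is *split* if $D\Delta(c_0)\neq0$.

**Proposition 4.2** *If there is a split irrational connection, then $X$ is contained in no completely integrable system. The same holds for the product of $X$ with any positive analytic function.*

**Proof:** Multiplying $X$ by a positive function changes neither the separatrices nor the ratios of eigenvalues, and $c$ remains a first integral. These are all that the argument uses, so we consider $X$ itself. Suppose that it is contained in a completely integrable system.

Extend the closure of the connection slightly beyond $p_\pm$ along the separatrices. This gives an analytic arc in $M\times\{c_0\}$. Parametrize it by $s$, with $s=\pm1$ at $p_\pm$. All the data extend to complex neighborhoods of the arc and of its image in $Y$. The parametrization extends to an embedding of a thin, simply connected neighborhood $D\subset C$ of $[-1,1]$. On $D$ we have $X=\vartheta(s)\,d/ds$, where $\vartheta$ vanishes only at $\pm1$ and $\vartheta'(\pm1)=\mu_\pm$. Thus $\Gamma=D\setminus\{\pm1\}$ is an integral curve.

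Let $E$ be the quotient of the complexified bundle $TN|_D$ by $TD$. The variational equation of $X$ induces an equation

$$\vartheta(s)\frac{d\zeta}{ds}=B(s)\zeta \tag{4.1}$$

on $E$, with $B$ holomorphic on $D$. It is a quotient of a subsystem of the variational equation on $Y$. By Theorem 4.1, its monodromy group has an abelian subgroup of finite index.

Take $x(0)$ as base point. Let $T_\pm$ be the monodromies of the loops that follow the real arc toward $\pm1$, circle that point once, and return. There is an integer $l\ge1$ such that $T_+^l$ and $T_-^l$ commute. Since $c$ is a first integral, both $T_\pm$ preserve the projection $dc:E\to C^n$.

Equation (4.1) has simple poles at $\pm1$. By (2.3), the eigenvalues of its residues are the $k-1$ ratios $\lambda/\mu_\pm$, together with $n$ zeros. At a simple pole, the eigenvalues of the monodromy are the exponentials of $2\pi i$ times those of the residue, with multiplicities [11]. The ratios are irrational, so $1$ is an eigenvalue of $T_\pm^l$ of algebraic multiplicity exactly $n$.

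As $c$ varies, the separatrices of $p_\pm(c)$ sweep out invariant analytic manifolds $W_\pm\subset N$ of dimension $n+1$. Their tangent spaces, taken modulo $TD$, form invariant subbundles of $E$ that are holomorphic on a full disc about $\pm1$. Let $F_\pm$ be the fibers of these subbundles at the base point. Then $F_\pm$ is the complexified graph of $Dw_\pm(c_0)$, so $dc$ maps it isomorphically onto $C^n$. The operator $T_\pm$ preserves both $F_\pm$ and $dc$, and therefore fixes $F_\pm$ pointwise. Counting dimensions gives

$$F_\pm=Ker\,(T_\pm^l-I). \tag{4.2}$$

Since $T_-^l$ commutes with $T_+^l$, it preserves $F_+$. It also preserves $dc$, so it fixes $F_+$ pointwise. By (4.2), $F_+=F_-$. This means that $D\Delta(c_0)=0$, a contradiction. ∎

Such connections can be found near a degenerate critical point of a cost function.

**Theorem 4.3** *Let $k\ge2$, and let $g$ be any analytic Riemannian metric on $M$. Let $u=(u_1,u')$ be analytic coordinates on $M$, centered at $x_0$ and orthonormal there. Suppose that for some cost $c_0$,*

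$$\langle c_0,x\rangle=const-\tfrac13u_1^3+u_1\langle Au',u'\rangle+C(u')+O(|u|^4)\quad\text{on } M, \tag{4.3}$$

*where $C$ is a cubic form and $A$ is a positive definite symmetric matrix whose eigenvalues are all irrational. Then $X$ is contained in no completely integrable system.*

**Proof:** The expansion (4.3) is unchanged if $u$ is replaced by coordinates with the same differential at $x_0$. We may therefore take the $u_i$ to be affine functions of $x$. For $\delta>0$ and $\eta\in R^{k-1}$, consider the cost function

$$\langle c_0,x\rangle+\delta^2(u_1+\langle\eta,u'\rangle).$$

Put $u=\delta(v,w)$, with $v\in R$ and $w\in R^{k-1}$, and use the time $\tau=\delta\beta$. The gradient flow becomes

$$\dot v=1-v^2+\langle Aw,w\rangle+O(\delta),\qquad \dot w=2vAw+\nabla C(w)+\eta+O(\delta). \tag{4.4}$$

The right-hand sides are analytic in $(v,w,\eta,\delta)$ for $|(v,w)|<2$ and small $\delta$, including $\delta=0$.

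At $\eta=0$, $\delta=0$, the solution $v=\tanh\tau$, $w=0$ joins $(-1,0)$ to $(1,0)$. The linearization at $(\pm1,0)$ is $diag(\mp2,\pm2A)$. So this solution is a connection, and the ratios at both ends are the eigenvalues of $-A$.

Use $v=0$ as the transversal. The function $\Delta(\eta,\delta)$ is analytic near $(0,0)$. At that point, the derivatives $\zeta_\pm=\partial w/\partial\eta$ along the two separatrices solve

$$\dot\zeta=2(\tanh\tau)A\zeta+I,$$

and $\zeta_\pm$ is bounded as $\tau\to\pm\infty$. Multiplying by $(\cosh\tau)^{-2A}$ and integrating over each half-line, we get

$$D_\eta\Delta(0,0)=\zeta_-(0)-\zeta_+(0)=\int_{-\infty}^{\infty}(\cosh\tau)^{-2A}\,d\tau. \tag{4.5}$$

This matrix is positive definite. The implicit function theorem gives an analytic function $\eta(\delta)$ with $\eta(0)=0$ and $\Delta(\eta(\delta),\delta)=0$. For small $\delta>0$, the matrix $D_\eta\Delta$ is still invertible at $(\eta(\delta),\delta)$. We have thus found a split connection of the original system for every small $\delta>0$.

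It remains to make one of them irrational. Let $J_\pm(\delta)$ be the linearizations of (4.4) at the two ends, and let $\mu_\pm(\delta)$ be their simple eigenvalues near $\mp2$. All of these are analytic in $\delta$, and the ratios in question are negative. For each negative rational $\sigma$, the analytic function

$$\delta\mapsto\det\big(J_\pm(\delta)-\sigma\mu_\pm(\delta)I\big)$$

is nonzero at $\delta=0$, by the assumption on $A$. Its zeros are therefore isolated. So the connection is irrational for all but countably many small $\delta>0$, and Proposition 4.2 applies. ∎

**Corollary 4.4** *Let the $f_j$ be analytic and let $h_i(x)=\langle a_i,x\rangle-b_i$, with $r\ge1$ and $n-r\ge2$. There is a cubic polynomial $q$ with the following property. For every $\epsilon\ne0$, the system (2.2) obtained by replacing $h_r$ with $h_r-\epsilon q$ is contained in no completely integrable system.*

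**Proof:** Fix $x_0\in M$. Choose affine functions $u_1,\dots,u_k$ that vanish at $x_0$, have gradients orthogonal to all the $a_i$, and form $g$-orthonormal coordinates on $M$ at $x_0$. Put

$$q=-\tfrac13u_1^3+\sqrt2\,u_1|u'|^2.$$

The perturbed constraints have independent gradients. They define a manifold through $x_0$ with the same tangent space as before. On it, $\langle a_r/\epsilon,x\rangle=b_r/\epsilon+q$. This is (4.3) with $A=\sqrt2I$ and $C=0$. ∎

In Corollary 4.4 the perturbation depends on the barrier. For some manifolds no change of barrier helps.

**Corollary 4.5** *Let $0\in int(Q)\subset R^6$, and let $M$ be given by*

$$x_3=x_1^3,\quad x_4=x_1^2x_2,\quad x_5=x_1x_2^2,\quad x_6=x_2^3.$$

*For every analytic Riemannian metric on $M$, the system (2.2) is contained in no completely integrable system.*

**Proof:** Every cubic form in $(x_1,x_2)$ is a cost function on $M$. Choose linear combinations $u_1,u_2$ of $x_1,x_2$ that are orthonormal at $0$, and apply Theorem 4.3 to the cost $-u_1^3/3+\sqrt2\,u_1u_2^2$. ∎

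The next example has linear inequalities and a single quadratic equation. It also shows that the phenomenon is stable under perturbation of the data.

**Theorem 4.6** *Let $Q\subset R^3$ be the cube given by $1\pm x_i\ge0$, with the metric (2.1). Let $M$ be given by*

$$x_1^2+x_2^2-bx_3^2=R^2,\qquad b>0,\quad 0<R<1.$$

*Then $X$ is contained in no completely integrable system. The same holds for all analytic data that are sufficiently $C^4$-close to these near the circle $M\cap\{x_3=0\}$.*

**Proof:** Here $g=\sum_i\varphi(x_i)\,dx_i^2$, where $\varphi(s)=(1-s)^{-2}+(1+s)^{-2}$. Use coordinates $(t,x_3)$ on $M$, with $x_1+ix_2=(R^2+bx_3^2)^{1/2}e^{it}$. On the circle the metric is $R^2\kappa(t)\,dt^2+2\,dx_3^2$, where

$$\kappa(t)=\varphi(R\cos t)\sin^2t+\varphi(R\sin t)\cos^2t.$$

For $c=(\cos\phi,\sin\phi,\eta)$ the cost is

$$(R^2+bx_3^2)^{1/2}\cos(t-\phi)+\eta x_3.$$

When $\eta=0$, the circle is invariant by the symmetry $x_3\to-x_3$. The half circle $\phi-\pi<t<\phi$ is then a trajectory. At $t=\phi$ the tangential and normal eigenvalues are $-1/(R\kappa(\phi))$ and $b/(2R)$. At $t=\phi-\pi$ they are the negatives of these. So the half circle is a connection, with ratio $-b\kappa(\phi)/2$ at both ends. This ratio is not constant in $\phi$, because $\kappa(0)=2<\varphi(R/\sqrt2)=\kappa(\pi/4)$.

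Use the transversal $t=\phi-\pi/2$, with coordinate $x_3$. Along either separatrix, $\zeta=\partial x_3/\partial\eta$ solves

$$\dot\zeta=a(\beta)\zeta+\tfrac12,$$

where $a(\beta)\to\pm b/(2R)$ as $\beta\to\pm\infty$. As in (4.5),

$$\frac{\partial\Delta}{\partial\eta}(\phi,0)=\frac12\int_{-\infty}^\infty\exp\Big(-\int_0^\beta a\Big)\,d\beta>0.$$

Now take analytic data close to the given ones, possibly equal to them. The new $\Delta(\phi,\eta)$ is analytic, and it is $C^1$-close to the old one for $0\le\phi\le\pi/4$ and small $\eta$. So there is an analytic curve $\eta(\phi)$ of split connections. The two ratios along this curve are analytic in $\phi$ and uniformly close to $-b\kappa(\phi)/2$, hence not constant. Both are irrational for all but countably many $\phi$, and Proposition 4.2 applies. ∎

Finally, we show that neither $k\ge2$ nor analyticity can be dropped. The second construction uses flat functions, a device familiar from [6].

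**Proposition 4.7** *If $k=1$, then $X$ is contained in a completely integrable system. For any $k$, with the metric (2.1), $X$ is contained in a system that satisfies the definition with $C^\infty$ in place of analytic.*

**Proof:** If $k=1$, the cotangent lift has $n+1$ degrees of freedom, and $c_1,\dots,c_n,\langle p,X\rangle$ are independent integrals in involution.

For general $k$, the flow $\Phi_\beta$ of $X$ is complete. Indeed, $\int g(x;V_c,V_c)\,d\beta$ is the increment of the cost, which is bounded on $Q$. Also $g\ge\sum_j(d\ln f_j)^2$. By the Cauchy–Schwarz inequality, each $\ln f_j$ stays bounded on finite time intervals.

Choose analytic functions $I_1,\dots,I_{n+k}$ on $N$ that are independent on a dense open set; generic linear functions of $(x,c)$ will do. On $N\times R^2$ consider the system

$$\dot z=X(z),\qquad\dot\tau=\epsilon,\qquad\dot\epsilon=0.$$

It contains $X$ as the set $\tau=\epsilon=0$. For $\epsilon\ne0$, the functions $I_i(\Phi_{-\tau/\epsilon}(z))$ are first integrals.

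There is a smooth $\chi(\epsilon)$, positive for $\epsilon\neq0$, whose products with these integrals extend smoothly by zero to $\epsilon=0$. To obtain it, sum bump functions that cover $0<|\epsilon|\le1$ dyadically, and add one function supported away from $0$. Take the $j$th coefficient so small that the $j$th bump and its products have $C^j$ norm at most $2^{-j}$ on the $j$th set of a compact exhaustion.

These $n+k$ products, the function $\epsilon$ and the Hamiltonian of the cotangent lift are $n+k+2$ integrals in involution on $T^*(N\times R^2)$. They are independent on a dense open set. ∎

**Remark 4.8** Theorem 4.3 also fails without the irrationality assumption. Take the surface $x_3=-x_1^3/3+x_1x_2^2$ with the metric $dx_1^2+dx_2^2$, so that $A=1$. Every cost function is harmonic, and its harmonic conjugate is a first integral. Together with $c_1,c_2,c_3$ and $\langle p,X\rangle$, it makes the cotangent lift completely integrable.

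## 5 Concluding Remarks

For the affine-scaling fields, the question raised in [8] has a negative answer. An invariant symplectic form on the space of points and costs forces the constraint manifold to be locally affine. A Hamiltonian structure can be recovered by adding variables, but for one generic equation their number has to be doubled if the equilibria are to be retained. In the examples of Section 4, no number of added variables recovers analytic integrability by an embedding, even after an analytic change of time.

Our results concern the whole family $V_c$, as does [8]. They do not exclude integrability of a single $V_c$ by a construction that is not analytic in $c$. Nor do they concern methods that use a different vector field, for example one involving damping or the Hessian of the Lagrangian.

We have not classified the manifolds for which (2.2) is contained in a completely integrable system. Proposition 4.7 and Remark 4.8 show that some of them are curved. We also do not know whether the cubic perturbation in Corollary 4.4 can be replaced by a quadratic one. On a paraboloid a cost function has at most one nondegenerate critical point, so a different obstruction would be needed there.
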